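\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\bigl\lVert\, #1 \,\bigr\rVert_2}

\title{A short proof of the convergence rates for the empirical
correlation of two Gaussian AR(1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ernst and Huang showed that the standardized empirical correlation of two
independent Gaussian AR(1) processes approaches the normal law at rate
$n^{-1/2}$ in Wasserstein distance and at rate $n^{-1/2}\sqrt{\ln n}$ in
Kolmogorov distance. They extended the second bound to correlated increments.
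We derive all three results from a single identity, obtained by integrating
by parts once and then exchanging the two processes. The argument removes the
logarithm, applies to total variation, and gives an explicit constant for
every $n\geq 2$.
\end{abstract}

\noindent\textbf{MSC 2020 Codes.} Primary: 60F05, 60G15. Secondary: 62M10.

\medskip
\noindent\textbf{Keywords:} Autoregressive processes; empirical correlation;
Gaussian integration by parts; Stein's method; total variation.

\section{Introduction.}

Two unrelated random walks often have a large empirical correlation, however
long they are observed. Yule \cite{Yule} drew attention to this ``nonsense
correlation'' in 1926. The variance of its limiting law was found by Ernst,
Shepp, and Wyner \cite{ESW}, and the density recently by Pillai \cite{Pillai}.
Under mean reversion the empirical correlation is instead consistent and
asymptotically normal, with a variance that goes back to Bartlett
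\cite{Bartlett}. To base a test of independence on it, one wants to know the
error in this normal approximation.

Let $|\alpha|<1$ and $|r|<1$. Let $(\xi_k,\eta_k)$, $k\geq1$, be i.i.d.\
centered Gaussian pairs with unit variances and correlation $r$, and set
\begin{equation}\label{eq:model}
X_k=\alpha X_{k-1}+\xi_k,\qquad Y_k=\alpha Y_{k-1}+\eta_k,\qquad X_0=Y_0=0.
\end{equation}
The processes are independent when $r=0$. For $n\geq2$, with $\bar X$ and
$\bar Y$ the averages over $1\leq k\leq n$, their empirical correlation is
\[
\theta_n:=\frac{\sum_{k=1}^n (X_k-\bar X)(Y_k-\bar Y)}
{\sqrt{\sum_{k=1}^n (X_k-\bar X)^2}\,\sqrt{\sum_{k=1}^n (Y_k-\bar Y)^2}}.
\]
We standardize it by putting
\begin{equation}\label{eq:W}
\sigma_n:=\sqrt{\frac{1+\alpha^2}{n(1-\alpha^2)}},\qquad
W_n:=\frac{\theta_n-r}{(1-r^2)\,\sigma_n}.
\end{equation}
Let $N$ be standard normal. Ernst and Huang \cite{EH} proved the following
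bounds.
\begin{enumerate}
\item[(i)] If $r=0$, then $d_W(W_n,N)\leq C(\alpha)/\sqrt n$ for $n\geq10$,
with an explicit $C(\alpha)$.
\item[(ii)] If $r=0$, then $d_{Kol}(W_n,N)\leq C'(\alpha)\sqrt{(\ln n)/n}$
for large $n$.
\item[(iii)] If $r\neq0$, then
$d_{Kol}(W_n,N)\leq C''(\alpha,r)\sqrt{(\ln n)/n}$ for large $n$.
\end{enumerate}

Their proof treats the numerator by the Malliavin--Stein method of Nourdin
and Peccati \cite{NP}. It then controls the denominator, separately for each
distance, through a closed form for the characteristic polynomial of an
$n\times n$ matrix. Statement (iii) requires a further computation in the
fourth Wiener chaos. For Ornstein--Uhlenbeck paths in continuous time, rates
were obtained in \cite{DEsV} for independent paths and in \cite{DErV} for
correlated ones. The latter paper needs no exact distribution theory, but it
too begins with the numerator, to which it applies cumulant estimates and the
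optimal fourth moment theorem. Ratios of Gaussian functionals are studied more
generally in \cite{Es}. For i.i.d.\ observations, which here means $\alpha=0$,
the Kolmogorov rate $n^{-1/2}$ is known; see \cite{PM}.

Our purpose is to give one short proof of (i)--(iii). It yields the stronger
statement that, for every $n\geq2$,
\begin{equation}\label{eq:intro}
\max\bigl\{d_W(W_n,N),\ d_{Kol}(W_n,N),\ d_{TV}(W_n,N)\bigr\}
\leq\frac{100\,\sigma_n}{1-r^2}.
\end{equation}
The idea is to integrate by parts against a function of $\theta_n$ itself.
Because the two processes are exchangeable, this produces an exact relation
\[
E[A\,W_nf(W_n)]=E[B\,f'(W_n)]
\]
with explicit random weights $A$ and $B$. Second moment estimates show that
both weights are close to $1$, and Stein's equation then gives
\eqref{eq:intro}. No limit theorem for the numerator, chaos expansion,
determinant, or tail bound is needed, and the cases $r=0$ and $r\neq0$ are
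handled together. The exact moment formulas of \cite{EH} are a separate
result, which we neither use nor reprove.

Normal approximation through relations of this kind is Stein's method
\cite{Stein86}. Obtaining them, with $A=1$, from Gaussian integration by parts
is the approach of Chatterjee \cite{Cha} and of \cite{NP}. We diagonalize
quadratic forms as in \cite{EH}, and our inverse moment bound is the
calculation familiar from the James--Stein estimator \cite{Stein81}. What we
add is the identity of Lemma~\ref{lem:identity}, of which we know no earlier
occurrence in this generality, and its use to prove \eqref{eq:intro}.

Section~\ref{sec:prelim} lists the textbook facts we use and fixes notation.
Section~\ref{sec:identity} proves the identity, and Section~\ref{sec:rate}
deduces the rate. Section~\ref{sec:power} records the consequence for testing.

\section{Preliminaries.}\label{sec:prelim}

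\subsection{Standard tools.}

\begin{itemize}
\item \textbf{Distances.} The Wasserstein distance $d_W(U,N)$ is the supremum
of $|Eh(U)-Eh(N)|$ over $1$-Lipschitz functions $h$. The total variation
distance $d_{TV}(U,N)$ is the same supremum over indicators of Borel sets or,
equivalently, over continuous $h:\mathbb R\to[0,1]$. The Kolmogorov distance
uses only indicators of half-lines, so $d_{Kol}\leq d_{TV}$.

\item \textbf{Stein's equation} \cite[Lemma 2.4]{CGS}. Suppose that $h$ is
$1$-Lipschitz, or continuous with values in $[0,1]$. Then there is
$f\in C^1(\mathbb R)$ with
\begin{equation}\label{eq:stein}
f'(t)-tf(t)=h(t)-Eh(N),\qquad |f|\leq2,\qquad |f'|\leq2.
\end{equation}

\item \textbf{Gaussian integration by parts} \cite{Stein81}. Let $Z$ be a
Gaussian vector with mean $m$ and possibly singular covariance $C$. If
$G:\mathbb R^n\to\mathbb R^n$ is $C^1$ and bounded, with bounded Jacobian
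$DG$, then
\begin{equation}\label{eq:ibp}
E\ip{Z-m}{G(Z)}=E\tr\bigl(C\,DG(Z)\bigr).
\end{equation}

\item \textbf{Interlacing} \cite[Section 4.3]{HJ}. Let $M$ and $M'$ be
positive semidefinite $n\times n$ matrices with eigenvalues $\mu_k$ and
$\mu_k'$, listed in decreasing order and extended by zero for $k>n$. Suppose
that $M'=M-ww^\top$ for a vector $w$, or that $M'=\Pi M\Pi$ for an orthogonal
projection $\Pi$ onto a hyperplane. Then $\mu_{k+1}\leq\mu_k'\leq\mu_k$ for
all $k$.
\end{itemize}

\subsection{Notation.}

We fix $n\geq2$ and write $\theta,\sigma,W$ for $\theta_n,\sigma_n,W_n$. The
Euclidean norm is $|\cdot|$, and $\lVert U\rVert_2=(EU^2)^{1/2}$. For a vector
$u\neq0$, let $\hat u=u/|u|$. Let $\Pi$ be the orthogonal projection of
$\mathbb R^n$ onto the vectors whose coordinates sum to zero, and define
\[
x:=\sqrt{\frac{1-\alpha^2}{n}}\;\Pi(X_1,\dots,X_n)^\top,\qquad
y:=\sqrt{\frac{1-\alpha^2}{n}}\;\Pi(Y_1,\dots,Y_n)^\top.
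\]
These vectors are almost surely nonzero, and $\theta=\ip{\hat x}{\hat y}$.

Since $X_k=\sum_{i=1}^k\alpha^{k-i}\xi_i$, we have
$(1-\alpha^2)E[X_jX_k]=\alpha^{|j-k|}-\alpha^{j+k}$, with $\alpha^0=1$. Hence
$(x,y)$ is centered Gaussian with $E[xx^\top]=E[yy^\top]=\Sigma$ and
$E[xy^\top]=r\Sigma$, where
\begin{equation}\label{eq:Sigma}
\Sigma:=\Pi(\Gamma-ww^\top)\Pi,\qquad
\Gamma_{jk}:=\frac{\alpha^{|j-k|}}{n},\qquad w_j:=\frac{\alpha^j}{\sqrt n}.
\end{equation}
We denote the eigenvalues of $\Sigma$ by
$\lambda_1\geq\dots\geq\lambda_n\geq0$.

\section{An identity for the distribution of $\theta_n$.}\label{sec:identity}

The covariances above have two immediate consequences. First, given $y$, the
vector $x$ is Gaussian with mean $ry$ and covariance $(1-r^2)\Sigma$. Second,
$(x,y)$ and $(y,x)$ have the same law. Nothing else about the model enters the
following lemma.

\begin{lemma}\label{lem:identity}
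Suppose that $E|x|^{-1}<\infty$. For every $\varphi\in C^1(\mathbb R)$,
\begin{equation}\label{eq:identity}
E\bigl[\,|x|\,(\theta-r)\,\varphi(\theta)\bigr]
=(1-r^2)\,E\left[\frac{\ip{\Sigma\hat y}{\hat y-\theta\hat x}}{|x|}\,
\varphi'(\theta)\right].
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\ip{x-ry}{\hat y}=\theta|x|-r|y|,\qquad
\nabla_x\theta=\frac{\hat y-\theta\hat x}{|x|}.
\]
Apply \eqref{eq:ibp} conditionally on $y$, with $G(x)=\varphi(\theta)\hat y$,
and take expectations. The result is
\begin{equation}\label{eq:half}
E\bigl[(\theta|x|-r|y|)\,\varphi(\theta)\bigr]
=(1-r^2)\,E\bigl[\ip{\Sigma\hat y}{\nabla_x\theta}\,\varphi'(\theta)\bigr].
\end{equation}
To justify this despite the singularity at $x=0$, first take
$G(x)=\varphi(\theta^\varepsilon)\hat y$, where
$\theta^\varepsilon=\ip{x}{\hat y}/\sqrt{|x|^2+\varepsilon}$. Since
$|\theta^\varepsilon|\leq1$ and $|\nabla_x\theta^\varepsilon|\leq2/|x|$,
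dominated convergence gives \eqref{eq:half} as $\varepsilon\downarrow0$.

Exchanging $x$ and $y$ leaves $\theta$ unchanged, so
$E[\,|y|\varphi(\theta)]=E[\,|x|\varphi(\theta)]$. Substituting this in
\eqref{eq:half} gives \eqref{eq:identity}.
\end{proof}

\section{Convergence rate of $W_n$.}\label{sec:rate}

It remains to show that the weights in \eqref{eq:identity} are nearly
constant. We first bound the eigenvalues of $\Sigma$, and then the moments
that depend on them.

\subsection{Estimates for the eigenvalues of $\Sigma$.}

\begin{lemma}\label{lem:eigen}
We have
\[
\lambda_1\leq2\sigma^2,\qquad 0\leq1-\tr\Sigma\leq4\sigma^2,\qquad
0\leq\sigma^2-\tr\Sigma^2\leq9\sigma^4.
\]
\end{lemma}

\begin{proof}
Let $\gamma_1\geq\gamma_2\geq\cdots$ be the eigenvalues of $\Gamma$. Bounding
$\gamma_1$ by the largest absolute row sum gives
\[
\gamma_1\leq\frac{1+|\alpha|}{n(1-|\alpha|)}
=\frac{(1+|\alpha|)^2}{1+\alpha^2}\,\sigma^2\leq2\sigma^2.
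\]
Clearly $\tr\Gamma=1$. Since
$\sigma^2=n^{-1}\sum_{k\in\mathbb Z}\alpha^{2|k|}$, we also have
\[
0\leq\sigma^2-\tr\Gamma^2
=\frac1{n^2}\sum_{k\in\mathbb Z}\min(|k|,n)\,\alpha^{2|k|}
\leq\frac{2\alpha^2}{n^2(1-\alpha^2)^2}\leq\sigma^4.
\]
The matrix $\Gamma-ww^\top$ is a covariance matrix, so it and $\Gamma$ are
positive semidefinite. Interlacing, applied twice to \eqref{eq:Sigma}, gives
$\gamma_{k+2}\leq\lambda_k\leq\gamma_k$. Therefore
\[
0\leq\tr\Gamma^p-\tr\Sigma^p\leq\gamma_1^p+\gamma_2^p\leq2(2\sigma^2)^p,
\qquad p=1,2,
\]
and the lemma follows.
\end{proof}

\subsection{Estimates for the weights.}

Put $S:=\Sigma/\sigma^2$. By Lemma~\ref{lem:eigen}, its operator norm is at
most $2$.

\begin{lemma}\label{lem:moments}
Suppose that $\sigma\leq1/6$. Let $(u,v,\rho)$ be any of $(x,x,1)$, $(y,y,1)$
and $(x,y,r)$. Then
\begin{enumerate}
\item[\textup{(a)}] $\nm{\ip uv-\rho}\leq2\sigma$ and
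$\nm{\ip{Su}v-\rho}\leq4\sigma$;
\item[\textup{(b)}] $\nm{\ip{\hat u}{\hat v}-\rho}\leq6\sigma$ and
$\nm{\ip{S\hat u}{\hat v}-\rho}\leq12\sigma$;
\item[\textup{(c)}] $E|x|^{-2}\leq9/7$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In an orthonormal eigenbasis of $\Sigma$,
\[
\ip uv=\sum_k\lambda_kU_kV_k,\qquad
\ip{Su}v=\sigma^{-2}\sum_k\lambda_k^2U_kV_k,
\]
where the $(U_k,V_k)$ are i.i.d.\ centered Gaussian pairs with unit variances
and correlation $\rho$. Each $U_kV_k$ has mean $\rho$ and variance
$1+\rho^2\leq2$. We add the variance and the squared bias, using
Lemma~\ref{lem:eigen} and
$\tr\Sigma^4\leq\lambda_1^2\tr\Sigma^2\leq4\sigma^6$:
\begin{align*}
\nm{\ip uv-\rho}^2&\leq2\tr\Sigma^2+(1-\tr\Sigma)^2
\leq2\sigma^2+16\sigma^4\leq4\sigma^2,\\
\nm{\ip{Su}v-\rho}^2&\leq2\sigma^{-4}\tr\Sigma^4+(1-\sigma^{-2}\tr\Sigma^2)^2
\leq8\sigma^2+81\sigma^4\leq16\sigma^2.
\end{align*}

(b) The product $|u||v|$ lies between $|u|^2$ and $|v|^2$, so (a) gives
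\[
\nm{1-|u||v|}\leq\nm{1-|u|^2}+\nm{1-|v|^2}\leq4\sigma.
\]
For any matrix $M$,
\[
\ip{M\hat u}{\hat v}-\rho
=\bigl(\ip{Mu}v-\rho\bigr)+\ip{M\hat u}{\hat v}\,\bigl(1-|u||v|\bigr).
\]
The factor $|\ip{M\hat u}{\hat v}|$ is at most $1$ when $M$ is the identity
and at most $2$ when $M=S$. This yields the bounds $2\sigma+4\sigma$ and
$4\sigma+8\sigma$.

(c) Apply \eqref{eq:ibp} to $x$, with $G(x)=x/(|x|^2+\varepsilon)$:
\[
1\geq E\frac{|x|^2}{|x|^2+\varepsilon}
=E\left[\frac{\tr\Sigma}{|x|^2+\varepsilon}
-\frac{2\ip{\Sigma x}x}{(|x|^2+\varepsilon)^2}\right]
\geq(\tr\Sigma-2\lambda_1)\,E\frac1{|x|^2+\varepsilon}.
\]
Here $\tr\Sigma-2\lambda_1\geq1-8\sigma^2\geq7/9$. Let
$\varepsilon\downarrow0$ and use monotone convergence.
\end{proof}

\subsection{Convergence in all three distances.}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For all $|\alpha|<1$, $|r|<1$ and $n\geq2$, and for
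$d\in\{d_W,d_{Kol},d_{TV}\}$,
\[
d\left(\frac1{1-r^2}\sqrt{\frac{1-\alpha^2}{1+\alpha^2}}\,
\sqrt n\,(\theta_n-r),\ N\right)
\leq\frac{100}{1-r^2}\sqrt{\frac{1+\alpha^2}{1-\alpha^2}}\;\frac1{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Put $\delta:=\sigma/(1-r^2)$, so that $\sigma\leq\delta$. We must show that
$d_W(W,N)$ and $d_{TV}(W,N)$ are at most $100\delta$. If $\sigma>1/6$, this is
immediate: $d_{TV}(W,N)\leq1\leq6\delta$, and $|\theta-r|\leq2$ gives
\[
d_W(W,N)\leq E|W|+E|N|\leq\frac2{(1-r^2)\sigma}+1\leq72\delta+6\delta.
\]

Assume now that $\sigma\leq1/6$. Let $h$ and $f$ be as in \eqref{eq:stein}. By
Lemma~\ref{lem:moments}(c), we may apply Lemma~\ref{lem:identity} with
$\varphi(t)=f\bigl((t-r)/((1-r^2)\sigma)\bigr)$. After division by
$(1-r^2)\sigma$, it reads
\[
E\bigl[\,|x|\,Wf(W)\bigr]=E\left[\frac{T}{|x|}\,f'(W)\right],
\qquad\text{where}\quad
T:=\frac{\ip{S\hat y}{\hat y}-\theta\ip{S\hat x}{\hat y}}{1-r^2}.
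\]
Combining this with \eqref{eq:stein}, we obtain
\[
Eh(W)-Eh(N)
=E\left[\frac{|x|-T}{|x|}\,f'(W)\right]+E\bigl[(|x|-1)\,Wf(W)\bigr].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:final}
|Eh(W)-Eh(N)|\leq2\,\nm{|x|-T}\nm{|x|^{-1}}+2\,\nm{|x|-1}\nm{W}.
\end{equation}

Lemma~\ref{lem:moments} bounds each factor. Part (a) gives
$\nm{|x|-1}\leq\nm{|x|^2-1}\leq2\sigma$, and part (b) gives
$\nm W\leq6/(1-r^2)$. Moreover,
\[
(1-r^2)(T-1)=\bigl(\ip{S\hat y}{\hat y}-1\bigr)
-\theta\bigl(\ip{S\hat x}{\hat y}-r\bigr)-r(\theta-r).
\]
Since $|\theta|\leq1$, part (b) gives $\nm{T-1}\leq(12+12+6)\delta$, and hence
$\nm{|x|-T}\leq32\delta$. By part (c), the right-hand side of
\eqref{eq:final} is at most
\[
2\cdot32\sqrt{9/7}\;\delta+2\cdot12\,\delta<100\,\delta.
\]
Taking the supremum over each of the two classes of $h$ finishes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} implies (i)--(iii), including the explicit constant in
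(i). Indeed, that constant exceeds the quantity $C_6(\alpha)$ of \cite{EH},
and dropping positive terms from its definition leaves
\[
C_6(\alpha)\geq12\sqrt2\,\bigl(1+2\sqrt{2/\pi}\bigr)^4
\sqrt{\frac{1+\alpha^2}{(1-\alpha^2)^3}}
>700\sqrt{\frac{1+\alpha^2}{1-\alpha^2}}.
\]
\end{remark}

\begin{remark}
The order $n^{-1/2}$ in Theorem~\ref{thm:main} cannot be improved in general.
For $\alpha=0$, the classical expansion
$E\theta_n=r-r(1-r^2)/(2n)+O(n^{-2})$ (see \cite{Hotelling}) gives
$d_W(W_n,N)\geq|EW_n|=|r|/(2\sqrt n)+O(n^{-3/2})$. We do not claim that the
order is sharp when $r=0$, or that the factor $100/(1-r^2)$ is best possible.
\end{remark}

\begin{remark}
The coefficient $\alpha$ may depend on $n$. Since
$\sigma_n^2\leq1/(n(1-|\alpha|))$, for fixed $r$ the statistic $W_n$ is
asymptotically standard normal whenever $n(1-|\alpha_n|)\to\infty$. This
covers part of the nearly nonstationary range about which Ernst and Huang ask
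in their introduction.
\end{remark}

\section{Power of the test of independence.}\label{sec:power}

Consider the test of \cite{EH}, which rejects $H_0:r=0$ when
$|\sqrt n\,\theta_n|>c$, for a given $c>0$. Let $\Phi$ be the distribution
function of $N$.

\begin{corollary}
Let $\ell_\pm:=(\pm c/\sqrt n-r)/((1-r^2)\sigma_n)$. For $|\alpha|<1$,
$|r|<1$ and $n\geq2$,
\[
\Bigl|P\bigl(|\sqrt n\,\theta_n|>c\bigr)
-\bigl(1-\Phi(\ell_+)+\Phi(\ell_-)\bigr)\Bigr|\leq\frac{100\,\sigma_n}{1-r^2}.
\]
In particular, for fixed $\alpha$, $c$ and $r\neq0$, the power tends to $1$.
\end{corollary}

\begin{proof}
The test rejects exactly when $W_n\notin[\ell_-,\ell_+]$, so the inequality
follows from the total variation bound in Theorem~\ref{thm:main}. If $r\neq0$,
the endpoints $\ell_\pm$ both tend to $+\infty$ or both tend to $-\infty$.
\end{proof}

In the excluded case $|r|=1$, we have $\theta_n=r$ almost surely, and the test
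rejects as soon as $n>c^2$.

\begin{thebibliography}{99}

\bibitem{Bartlett} M.~S. Bartlett. Some aspects of the time-correlation
problem in regard to tests of significance. \emph{J. Roy. Statist. Soc.},
98:536--543, 1935.

\bibitem{Cha} S.~Chatterjee. Fluctuations of eigenvalues and second order
Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143:1--40,
2009.

\bibitem{CGS} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao. \emph{Normal
Approximation by Stein's Method}. Springer, 2011.

\bibitem{DErV} S.~Douissi, P.~Ernst, and F.~Viens. Asymptotics of Yule's
nonsense correlation for Ornstein--Uhlenbeck paths: the correlated case.
arXiv:2504.17175, 2025.

\bibitem{DEsV} S.~Douissi, K.~Es-Sebaiy, and F.~Viens. Asymptotics of Yule's
nonsense correlation for Ornstein--Uhlenbeck paths: a Wiener chaos approach.
\emph{Electron. J. Stat.}, 16:3176--3211, 2022.

\bibitem{EH} P.~A. Ernst and D.~Huang. Exact and asymptotic distribution
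theory for the empirical correlation of two AR(1) processes with Gaussian
increments. arXiv:2310.08575, 2023.

\bibitem{ESW} P.~A. Ernst, L.~A. Shepp, and A.~J. Wyner. Yule's ``nonsense
correlation'' solved! \emph{Ann. Statist.}, 45:1789--1809, 2017.

\bibitem{Es} K.~Es-Sebaiy. A quantitative CLT on a finite sum of Wiener
chaoses and applications to ratios of Gaussian functionals.
arXiv:2412.16991, 2024.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, second
edition. Cambridge University Press, 2013.

\bibitem{Hotelling} H.~Hotelling. New light on the correlation coefficient
and its transforms. \emph{J. Roy. Statist. Soc. Ser. B}, 15:193--232, 1953.

\bibitem{NP} I.~Nourdin and G.~Peccati. Stein's method on Wiener chaos.
\emph{Probab. Theory Related Fields}, 145:75--118, 2009.

\bibitem{Pillai} U.~Pillai. Exact laws of Yule's nonsense correlation for two
and three random walks. arXiv:2612.27038, 2026.

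\bibitem{PM} I.~Pinelis and R.~Molzon. Optimal-order bounds on the rate of
convergence to normality in the multivariate delta method. \emph{Electron. J.
Stat.}, 10:1001--1063, 2016.

\bibitem{Stein81} C.~Stein. Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.

\bibitem{Stein86} C.~Stein. \emph{Approximate Computation of Expectations}.
Institute of Mathematical Statistics, 1986.

\bibitem{Yule} G.~U. Yule. Why do we sometimes get nonsense-correlations
between time-series? \emph{J. Roy. Statist. Soc.}, 89:1--64, 1926.

\end{thebibliography}
\end{document}
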